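# A Lower Bound for the Analysis of Bayesian Generalization Error with Iterated Newton Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Newton diagram method computes the coefficient $\lambda$ of the Bayes generalization error by a change of coordinates followed by a monomial map of determinant $\pm1$. When one such round fails, it has been proposed to blow up and try again. The present paper gives a lower bound for this iteration. For $2\le r<d/2$ and $\varepsilon>0$, we construct a polynomial learning machine with $d$ parameters, one true parameter and a uniform prior, for which $\lambda\le 1/2+\varepsilon$, whereas every value obtained in $r$ rounds is at least $d/(4r)$. Arbitrary analytic coordinates are allowed in every round. Hence the number of rounds needed to find $\lambda$ within a constant factor grows at least linearly in $d$ in the worst case. We also show that the condition on the determinant is responsible for this loss. If the first monomial map may be a power substitution, then for every analytic model and $r\ge2$, some sequence of $r$ rounds gives $\lambda$ within a factor of $d^{1/(r-1)}$.

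**Keywords:** Bayes generalization error, Newton diagram, Real log canonical threshold, Hankel matrix

## 1 Introduction

In singular statistical models, the Bayes generalization error is governed by the largest pole $-\lambda$ of a zeta function (Watanabe, 2001). The pole can be read from a resolution of singularities (Hironaka, 1964), but a resolution is hard to construct.

Yamazaki, Aoyagi and Watanabe (2010) proposed to change the coordinates until the Kullback divergence is non-degenerate, and then to apply the monomial maps given by its Newton diagram. In this way they obtained $\lambda$ for binomial mixtures with one redundant component. For cases where their algorithm finds no such coordinates, they suggested blowing up locally and resuming it. This raises the question of how many rounds are needed, and how accurate the result is after fewer.

The answer is known for two parameters and a positive prior. One round suffices (Varchenko, 1976; Phong et al., 1999), and the procedure is effective for polynomials (Sergeant-Perthuis et al., 2026). This holds even though a complete resolution of a plane curve can require arbitrarily many rounds (Lê & Oka, 1995). With three parameters one round can fail (Varchenko, 1976). Collins et al. (2013) recover $\lambda$ in every dimension by admitting fractional power series as coordinates.

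A parallel question has been studied over algebraically closed fields. One weighted blow-up computes the minimal log discrepancy on a smooth surface (Kawakita, 2017), while two may be necessary on a threefold (Kollár et al., 2004, Exercise 6.45). Ishii (2021) proved that two suffice for general ideals on a smooth threefold and conjectured that $d-1$ suffice in dimension $d\ge3$. The lower bounds for thresholds in these works exclude only a single round.

In the present paper, we prove that $r$ rounds can overestimate $\lambda$ by a factor arbitrarily close to $d/(2r)$, for $2\le r<d/2$. The prior is uniform and the true parameter is unique, so neither a zero of the prior nor a boundary is involved. We also prove that one additional operation, the substitution $w_1=u_1^m$, brings the worst factor down to at most $d^{1/(r-1)}$. For accuracy within a factor of two, the original operations need at least $d/4$ rounds in the worst case when $d>8$. With the substitution, $1+\lceil\log_2d\rceil$ rounds suffice.

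Section 2 recalls how $\lambda$ is read from a chart. Section 3 defines the iteration. Section 4 constructs the model and states the two theorems, and Section 5 discusses their scope. The appendices contain the remaining proofs.

## 2 Bayes Estimation and Singularities

### 2.1 The Coefficient of the Generalization Error

Let $p(x|w)$ be a learning machine that contains the true distribution $q(x)$. Its parameter ranges over a compact semianalytic set $W\subset\mathbb R^d$ that is the closure of its interior. We call the model *analytic* if the prior density $\varphi$ and the Kullback divergence

$$H(w)=\int q(x)\log\frac{q(x)}{p(x|w)}\,dx$$

are analytic near $W$ and vanish identically on no open set. Let $-\lambda$ be the largest pole of $\int_WH(w)^z\varphi(w)\,dw$. Equivalently, $\lambda$ is the supremum of the $s$ for which $H^{-s}\varphi$ is integrable. Under the standard conditions of Watanabe (2009), the generalization error for $n$ samples is $G(n)=\lambda/n+o(1/n)$.

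### 2.2 Charts and Their Values

A *chart* is an analytic map $w=g(t,\theta)$, with $t\in\mathbb R$ and $\theta\in\mathbb R^{d-1}$, defined on a connected neighborhood of a point of $\{t=0\}$, whose Jacobian is not identically zero. For a function $F$, let $\nu(F)$ be its order in $t$ on the chart, for generic $\theta$. For a vector, $\nu$ is the least order of an entry. We use two elementary facts:

- A sum of squares satisfies $\nu(\sum F_i^2)=2\min\nu(F_i)$.
- The operators $t\,\partial/\partial t$ and $\partial/\partial\theta_i$ do not lower $\nu$.

Define

$$\alpha(g)=\nu(\det Dg)+1,\qquad \lambda(g)=\frac{\alpha(g)+\nu(\varphi)}{\nu(H)},\tag{1}$$

with $\lambda(g)=\infty$ if $\nu(H)=0$. We call $\lambda(g)$ the *value* of the chart. It is the candidate for $\lambda$ contributed by the hyperplane $t=0$. In a resolution of singularities, $\lambda$ is the least of these candidates (Watanabe, 2009). In particular, $\lambda=\lambda(g)$ for some chart $g$.

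## 3 Iterated Newton Diagrams

The subdivided fan of a Newton diagram supplies monomial maps

$$\pi(u)=\Big(\prod_ju_j^{A_{1j}},\ \dots,\ \prod_ju_j^{A_{dj}}\Big),\tag{2}$$

where $A$ has non-negative integer entries and $\det A=\pm1$. If $y=\pi(u)$, then

$$\det D\pi=\pm\frac{y_1\cdots y_d}{u_1\cdots u_d}.\tag{3}$$

**Definition 1 (round)** *A round is a map $\psi\circ\pi$, where $\pi$ has the form (2) with $\det A=\pm1$, and $\psi$ is an analytic isomorphism between open subsets of $\mathbb R^d$. An $r$-round chart is a chart*

$$g=\psi_1\circ\pi_1\circ\cdots\circ\psi_r\circ\pi_r,\tag{4}$$

*with $t=u_1$ and $\theta=(u_2,\dots,u_d)$. A power round is a map $\psi\circ\pi$ with $\pi(u)=(u_1^m,u_2,\dots,u_d)$ and $m\ge1$.*

The identity is a round, so $r$ rounds include fewer. Permutations of the variables are absorbed in $A$, so it is enough to consider $u_1=0$.

The definition is generous to the method. Each round may be centered at any point and may use any analytic coordinates and any fan. Any sequence of blow-ups $w_i=w_i'w_j$ in fixed coordinates counts as one round. So does any number of steps of Algorithm 2 of Yamazaki et al. (2010), followed by a monomial map.

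**Example 1** *Let $H=(w_1^2+w_2^2-w_3^2)^2+|w|^{2L}$ with $L>2$ and a constant prior. The round $w=(u_1u_2,u_1u_3,u_1)$ has value $3/4$. Near $(u_2,u_3)=(1,0)$, take $y=u_2^2+u_3^2-1$ as a coordinate and substitute $y=u_1^{L-2}v$. This second round has value $(L+1)/(2L)$.*

In this example, the value drops when a hypersurface on which $H$ is very small becomes a coordinate hyperplane. We next construct a model in which $r$ rounds cannot achieve such a drop.

## 4 Application to Moments of Mixtures

### 4.1 The Model

Fix $2\le r<d/2$, put $K=r-1$, and write $w=(w_0,\dots,w_{d-1})$. The model is built around a curve of moments $w_i=\sum_ka_kp_k^i$, the quantities that control the Kullback divergence of a binomial mixture.

Put $b=d+1$ and $e_k=b^{K-k}$. Choose positive integers $\sigma_1,\dots,\sigma_K$ successively so that

$$\sigma_k\equiv e_k\pmod{be_k},\qquad \sigma_k>2\ell_k+de_k,\tag{5}$$

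where

$$T_k=\sum_{i=0}^{d-1}(\sigma_k+ie_k),\qquad \ell_k=T_1+\cdots+T_{k-1}.$$

Thus $\ell_1=0$. Put $\ell=\ell_r$. With $a_k=2^ks^{\sigma_k}$ and $p_k=s^{e_k}$, define

$$\gamma_i(s)=\sum_{k=1}^Ka_kp_k^i=\sum_{k=1}^K2^ks^{\sigma_k+ie_k}\qquad(0\le i<d).\tag{6}$$

Then $\Gamma=\gamma(\mathbb C)$ is an irreducible algebraic curve defined over $\mathbb R$, and $|\gamma(s)|\asymp|s|^{\sigma_1}$ near $s=0$.

The map $\gamma$ vanishes only at $s=0$. Indeed, if $\gamma(s)=0$ and $s\ne0$, the Vandermonde determinant shows that the $a_k$ sum to zero over each group of equal $p_k$. Two of the $p_k$ then coincide, so $|s|=1$ and $|a_k|=2^k$. No nonempty sum of such numbers is zero.

Consider the Hankel matrices

$$M_k(w)=(w_{i+j})_{0\le i<k,\ 0\le j\le d-k}.$$

On $\Gamma$, the matrix $M_r$ is a sum of $r-1$ matrices of rank at most one, so its maximal minors vanish. Choose a finite list $F=(F_1,F_2,\dots)$ of real polynomials that generates the ideal of $\Gamma$ and contains all these minors. Let $J$ be the vector of minors of order $d-1$ of $\partial F/\partial w$.

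The common zeros of $F$ and $J$ are the finitely many singular points of $\Gamma$. By the inequality of Łojasiewicz (1959), there are an integer $\kappa\ge2$ and a constant $c>0$ such that, for real $w$ near $0$,

$$|F(w)|\ge c\,\mathrm{dist}(w,\Gamma)^\kappa,\qquad |F(w)|+|J(w)|\ge c|w|^\kappa.\tag{7}$$

Put $N=4\kappa\ell$, let $L>2N$ be even, and define

$$f(w)=|F(w)|^2-|w|^{2N}.\tag{8}$$

The learning machine is the normal distribution on $\mathbb R^2$ with identity covariance and mean $(f(w),|w|^L)$. The true distribution has mean zero, and the prior is uniform on $[-1,1]^d$. Therefore

$$H(w)=\tfrac12\big(f(w)^2+|w|^{2L}\big),\tag{9}$$

and $w=0$ is the only true parameter. Functions of this shape, in which a small negative term creates real zeros of a sum of squares, go back to the three-variable examples of Varchenko (1976).

### 4.2 Kullback Divergence of the Model

Near the origin, the real zeros of $f$ lie in a thin tube around $\Gamma$. The first lemma will control charts that miss these zeros.

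**Lemma 1** *Let $g$ be any chart, and let $\delta$ be the least order of a maximal minor of $M_r$. Then $\alpha(g)\ge(d/r)\,\delta$.*

This bound can also be derived from the resolution of secant varieties by Bertram (1992). An elementary proof is given in Appendix A.

The second lemma is the main step. It says that $r-1$ rounds make only bounded progress along $\Gamma$, however thin the tube is. For the chart (4), put

$$\Pi_j=\psi_1\circ\pi_1\circ\cdots\circ\pi_{j-1}\circ\psi_j.$$

Fix $\theta$ and write $w(t)=g(t,\theta)$. Let $y_j(t)=(\pi_j\circ\psi_{j+1}\circ\cdots\circ\pi_r)(t,\theta)$, so that $\Pi_j(y_j(t))=w(t)$.

**Lemma 2** *Suppose that, as $t\downarrow0$, there are nonzero complex numbers $s(t)\to0$ with*

$$|w(t)-\gamma(s(t))|=O(|s(t)|^{\ell+1}).$$

*Then $|\det D\Pi_r(y_r(t))|\ge c\,|w(t)|^{\ell}$ for some $c>0$ and all small $t>0$.*

**Proof:** Extend each $\psi_j$ holomorphically near $y_j(0)$. We construct, for $j=1,\dots,r$, a holomorphic germ $\eta_j(s)$ with $\eta_j(0)=y_j(0)$ and $\Pi_j\circ\eta_j=\gamma$, such that

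- (a) $|y_j(t)-\eta_j(s(t))|=O(|s(t)|^{\ell+1-\ell_j})$;
- (b) $\eta_j(\zeta s)-\eta_j(s)=O(s^{\sigma_k-\ell_j})$ whenever $j\le k\le K$ and $\zeta^{be_k}=1$.

For $j=1$, take $\eta_1=\psi_1^{-1}\circ\gamma$. Property (a) is the hypothesis. Property (b) holds because the exponents of the first $k-1$ terms of (6) are multiples of $be_k$.

Suppose that $\eta_j$ has been constructed and $j\le K$. We first show that its coordinates satisfy

$$\sum_i\mathrm{ord}_s\,\eta_{j,i}\le T_j.\tag{10}$$

Let $\zeta$ be a primitive root of unity of order $be_j$, so that $\omega=\zeta^{e_j}$ has order $d+1$. Put

$$V_l=\eta_j(\zeta^ls)-\eta_j(s)\qquad(1\le l\le d).$$

By (b) and Taylor's formula,

$$\gamma(\zeta^ls)-\gamma(s)=D\Pi_j(\eta_j(s))\,V_l+O(s^{2(\sigma_j-\ell_j)}).$$

By (5), both $2(\sigma_j-\ell_j)$ and every $\sigma_k$ with $k>j$ exceed $\sigma_j+de_j$. Hence the $i$th entry of $D\Pi_j\,V_l$ is

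$$2^js^{\sigma_j+ie_j}\big(\omega^{l(i+1)}-1+O(s)\big)\qquad(0\le i<d).$$

The matrix $(\omega^{lm}-1)_{1\le l,m\le d}$ is nonsingular. This is seen by subtracting the first row of the Fourier matrix of order $d+1$ from its other rows. Thus $\det D\Pi_j\cdot\det(V_1,\dots,V_d)$ has order exactly $T_j$. The first factor is holomorphic, and the $i$th row of $(V_1,\dots,V_d)$ has order at least $\mathrm{ord}_s\,\eta_{j,i}$. This proves (10).

Since $\det A=\pm1$, the inverse of $\pi_j$ is given by monomials with integer exponents. By (10), no coordinate of $\eta_j$ vanishes identically. Therefore $\xi=\pi_j^{-1}\circ\eta_j$ is a single-valued meromorphic germ in $s$.

Put $u(t)=\psi_{j+1}(y_{j+1}(t))$, so that $\pi_j(u(t))=y_j(t)$. By (a) and (10),

$$\frac{y_{j,i}(t)}{\eta_{j,i}(s(t))}=1+O(|s(t)|^{\ell+1-\ell_{j+1}}),\tag{11}$$

and the exponent is positive. Taking monomials, the same estimate holds for $u_i(t)/\xi_i(s(t))$. Since $u(t)$ converges, $\xi$ has no pole and $\xi(0)=u(0)$. It follows that

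$$|u(t)-\xi(s(t))|=O(|s(t)|^{\ell+1-\ell_{j+1}}).$$

Likewise, let $j<k\le K$ and $\zeta^{be_k}=1$. By (b) and (10),

$$\frac{\eta_{j,i}(\zeta s)}{\eta_{j,i}(s)}=1+O(s^{\sigma_k-\ell_{j+1}}),$$

again with a positive exponent. The same estimate holds for $\xi_i$, so $\xi(\zeta s)-\xi(s)=O(s^{\sigma_k-\ell_{j+1}})$. Thus $\eta_{j+1}=\psi_{j+1}^{-1}\circ\xi$ satisfies (a) and (b), which completes the induction.

Finally, (3), (10), (11) and the boundedness of $u(t)$ give $|\det D\pi_j(u(t))|\ge c|s(t)|^{T_j}$ for $j\le K$. The Jacobians of the $\psi_j$ are bounded away from zero. Hence $|\det D\Pi_r|\ge c|s(t)|^\ell$ along the arc. Since $|w(t)|=O(|s(t)|)$, the lemma follows. **(End of Proof)**

### 4.3 Analysis of Generalization Error

**Theorem 1** *Let $2\le r<d/2$ and $\varepsilon>0$. If $L$ is sufficiently large, the model (9) with the uniform prior satisfies*

$$\lambda\le\frac12+\varepsilon,\qquad\text{and}\qquad\lambda(g)\ge\frac d{4r}\quad\text{for every $r$-round chart } g.$$

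**Proof:** We first bound $\lambda$. For small $R>0$, choose a real point $w^-=\gamma(s)$ with $|w^-|=R/2$. Then $f(w^-)=-(R/2)^{2N}$. Fix a unit vector $v$ at which some maximal minor of $M_r$ is nonzero, and put $w^+=Rv/2$. Since that minor is homogeneous of degree $r<N$, we have $f(w^+)\ge R^{2N}$ for small $R$.

The function $f$ is Lipschitz on the unit ball, so it keeps its sign on balls of radius $cR^{2N}$ around $w^-$ and $w^+$. Translate the segment $[w^-,w^+]$ by any orthogonal vector of length at most $cR^{2N}$. The translate contains a zero of $f$. Its line therefore contains an interval of length $c'R^L$ on which $|f|\le R^L$ and $|w|\le R$. By Fubini's theorem,

$$\mathrm{vol}\{H\le R^{2L}\}\ge c''R^{L+2N(d-1)}.$$

If $H^{-z}$ is integrable and $z>0$, the left side is $O(R^{2Lz})$. Consequently

$$\lambda\le\frac12+\frac{N(d-1)}L,$$

which is at most $1/2+\varepsilon$ for large $L$.

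Now let $g$ be an $r$-round chart. We may assume $\nu(H)>0$, so that $\nu(w)>0$. By (9), $\nu(H)\le2\nu(f)$.

*Case 1: $\nu(f)\le2\nu(F)$.* The list $F$ contains the maximal minors of $M_r$, so $\nu(H)\le4\delta$. Lemma 1 gives $\lambda(g)\ge d/(4r)$.

*Case 2: $\nu(f)>2\nu(F)$.* The two terms of (8) cancel to leading order, so

$$\nu(F)=N\nu(w),\qquad\nu(f)>2N\nu(w).\tag{12}$$

Fix $\theta$ so that $w$, $F$ and $\det D\Pi_r$ have their generic orders along $t\mapsto g(t,\theta)$. Let $\gamma(s(t))$ be a point of $\Gamma$ nearest to $w(t)$. By (7) and (12), its distance from $w(t)$ is $O(|w(t)|^{4\ell})$.

Since $\gamma$ is proper and vanishes only at zero, $s(t)\to0$ and $|w(t)|\asymp|s(t)|^{\sigma_1}$. Lemma 2 therefore applies. Together with the second inequality of (7), it gives

$$\nu(\det D\Pi_r)\le\ell\,\nu(w),\qquad\nu(J)\le\kappa\,\nu(w).\tag{13}$$

It remains to examine the last round. Let $z=\pi_r(u)$ be the coordinates on the domain of $\Pi_r$, numbered so that $\nu(z_1)\le\cdots\le\nu(z_d)$. By (3),

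$$\alpha(g)=\nu(\det D\Pi_r)+\sum_i\nu(z_i)\ge(d-1)\,\nu(z_2).\tag{14}$$

We have $\partial F/\partial w=(\partial F/\partial z)(D\Pi_r)^{-1}$. Up to sign, the minors of order $d-1$ of $(D\Pi_r)^{-1}$ are entries of $D\Pi_r$ divided by $\det D\Pi_r$. By (13) and the Cauchy–Binet formula, some minor of order $d-1$ of $\partial F/\partial z$ has order at most

$$(\kappa+\ell)\,\nu(w)\le\frac N4\,\nu(w).$$

This minor uses at least one of the first two columns. Thus $\nu(\partial F/\partial z_i)\le(N/4)\nu(w)$ for some $i\in\{1,2\}$. For this $i$,

$$\frac{\partial^2f}{\partial z_i^2}=2\Big|\frac{\partial F}{\partial z_i}\Big|^2+2F\cdot\frac{\partial^2F}{\partial z_i^2}-\frac{\partial^2|w|^{2N}}{\partial z_i^2}.$$

The first term has order at most $(N/2)\nu(w)$. The other two have order at least $N\nu(w)$. By (12),

$$\nu(\partial^2f/\partial z_i^2)\le\frac N2\,\nu(w)<\frac{\nu(f)}4.$$

On the other hand, $z_i\,\partial/\partial z_i$ is a constant linear combination of the operators $u_j\,\partial/\partial u_j$, so it does not lower $\nu$. Hence

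$$\nu(\partial^2f/\partial z_i^2)\ge\nu(f)-2\nu(z_2).$$

The last two inequalities give $\nu(z_2)>3\nu(f)/8$. By (14),

$$\lambda(g)\ge\frac{3(d-1)}{16}\ge\frac d8\ge\frac d{4r}.$$

**(End of Proof)**

**Corollary 1** *Let $\rho\ge1$ and $2\le r<d/(2\rho)$. There is a polynomial model with $d$ parameters and a uniform prior for which every $r$-round chart has value greater than $\rho\lambda$. In particular, for $d\ge5$, the exact value of $\lambda$ can require at least $\lceil d/2\rceil$ rounds.*

**Proof:** In Theorem 1, choose $\varepsilon$ with $\rho(1/2+\varepsilon)<d/(4r)$. For the last statement, take $\rho=1$ and $r=\lceil d/2\rceil-1$. **(End of Proof)**

The proof of Lemma 2 used $\det A=\pm1$ to lift $\gamma$ without taking a root of $s$. The next theorem shows that this condition cannot be dropped, even in the first round alone.

**Theorem 2** *For every analytic model with $d\ge2$ parameters and every $r\ge2$, there is a chart $g$, consisting of one power round followed by $r-1$ rounds, such that*

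$$\lambda\le\lambda(g)\le d^{1/(r-1)}\lambda.$$

**Proof:** We give an outline here and the details in Appendix B. Start with a chart of value $\lambda$. After a power round, $t$ is itself a coordinate, and the other $d-1$ directions have widths $t^{n_1},\dots,t^{n_{d-1}}$. One round handles all directions of the same width. We therefore shrink the chart until only $r-1$ widths occur. This can be done while multiplying $\sum n_j$ by at most $d^{1/(r-1)}$. **(End of Proof)**

## 5 Discussion and Conclusions

First, let us consider the proposal to combine the Newton diagram with further blow-ups. Theorem 1 shows that no better rule for choosing coordinates can make a bounded number of rounds accurate in all dimensions. For example, there is a model with $d=1000$ whose generalization error is asymptotically below $0.51/n$, while every ten-round chart suggests at least $25/n$.

For fixed $r$, the linear dependence on $d$ is the worst possible. Suppose that the prior is positive and the zeros of $H$ are interior, and let $\mu$ be their largest multiplicity. The Weierstrass preparation theorem gives $\lambda\ge1/\mu$, and the blow-up of a point of multiplicity $\mu$ has value $d/\mu$. Thus one round is always within a factor of $d$.

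Second, let us consider how the method can be improved. Theorems 1 and 2 give an exponential separation in the number of rounds needed for a constant factor. For this purpose, one power substitution is worth more than any freedom in the choice of analytic coordinates. Theorem 2 is an existence statement, because its proof starts from a resolution, and it does not provide an efficient search for the chart.

Third, the lower bound concerns the worst case. Its model has very high degree and is not itself a binomial mixture. The proof uses the absence of cancellation in real sums of squares, so it does not decide the conjecture of Ishii (2021). We have not determined whether $d/(2r)$ has the optimal dependence on $r$, or whether the exponent in Theorem 2 is optimal.

## A Proof of Lemma 1

Let $\Bbbk$ be the field of real meromorphic germs in $\theta$, and let $\mathcal O=\Bbbk[[t]]$. Let $\delta_k$ be the least order of a maximal minor of $M_k(w)$, with $\delta_0=0$. These orders are finite because $\det Dg\not\equiv0$. Let $\Delta_k$ be the leading minor of order $k$, with $\Delta_0=1$. Define a linear functional on polynomials of degree less than $d$ by $\Lambda(x^i)=w_i$.

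**A linear change of coordinates.** We first arrange that $\nu(\Delta_k)=\delta_k$ for all $k\le r$. For real $c$, put

$$w_i'=\Lambda\big(x^i(1+cx)^{d-1-i}\big).$$

This is a unitriangular change of $w$, and $M_k(w')=S_1M_k(w)S_2$ with real unitriangular matrices $S_1,S_2$. Hence $\alpha(g)$ and the $\delta_k$ are unchanged. Moreover,

$$\Delta_k(w')=\det\big(\Lambda(x^{i+j}(1+cx)^{d-k-j})\big)_{0\le i,j<k}.$$

By the Smith normal form, $M_k(w)=CB$, where $C$ is square with $\nu(\det C)=\delta_k$, and $B$ has entries in $\mathcal O$ and rank $k$ modulo $t$. The rows of $B$ modulo $t$ are independent functionals $\beta_1,\dots,\beta_k$ on polynomials of degree at most $d-k$. The polynomials $c\mapsto\beta_i((1+cx)^{d-k})$ are therefore linearly independent over $\Bbbk$.

Modulo $t$, the quotient $\Delta_k(w')/\det C$ is a nonzero constant multiple of the Wronskian of these polynomials. It is thus nonzero for all but finitely many real $c$. Fix a $c$ that works for all $k\le r$, replace $w$ by $w'$, and redefine $\Lambda$ accordingly.

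**Orthogonal polynomials.** For $k\le r$, let $P_k$ be the monic polynomial of degree $k$ with $\Lambda(x^jP_k)=0$ for $j<k$. By Cramer's rule, its coefficients are, up to sign, maximal minors of $M_k$ divided by $\Delta_k$. Hence $P_k\in\mathcal O[x]$. For $k<r$, put

$$h_k=\Lambda(x^kP_k)=\Delta_{k+1}/\Delta_k,\qquad c_k=\Lambda(xP_k^2)/h_k.$$

The three-term recurrence is

$$xP_k=P_{k+1}+c_kP_k+(h_k/h_{k-1})P_{k-1},$$

where the last term is absent for $k=0$. Its coefficients lie in $\mathcal O$, since the $P_k$ are monic over $\mathcal O$. Thus $\nu(c_k)\ge0$, and $\nu(h_k)=\delta_{k+1}-\delta_k$ is nondecreasing in $k$. In particular,

$$\nu(h_{r-1})\ge\delta_r/r.\tag{15}$$

For $r-1\le j\le d-r$, put $z_j=\Lambda(x^jP_{r-1})$. Replacing the last row of $M_r$ by the combination of rows given by $P_{r-1}$ shows that $\Delta_{r-1}z_j$ is a maximal minor. Hence $\nu(z_j)\ge\nu(h_{r-1})$.

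**The Jacobian.** Consider the $d$ functions

$$X=(h_0,c_0,\dots,h_{r-2},c_{r-2},z_{r-1},\dots,z_{d-r}).$$

They depend triangularly on $w_0,\dots,w_{d-1}$. The diagonal derivatives are $1$ for $h_k$ and $z_j$, and $1/h_k$ for $c_k$. Therefore

$$\alpha(g)=\delta_{r-1}+\nu\Big(t\det\frac{\partial X}{\partial(t,\theta)}\Big).$$

The last term is at least $\sum_i\nu(X_i)$, because $t\,\partial/\partial t$ and $\partial/\partial\theta_i$ do not lower orders. Using (15),

$$\alpha(g)\ge2\delta_{r-1}+(d-2r+2)\,\nu(h_{r-1})=2\delta_r+(d-2r)\,\nu(h_{r-1})\ge\frac dr\,\delta_r.$$

**(End of Proof)**

## B Proof of Theorem 2

Take a chart $g_0$ with $\lambda(g_0)=\lambda$, and put $k=\nu(H)$ and $h=\nu(\varphi)$. We may move the base point within $\{t=0\}$. Doing so, assume that $H\circ g_0$ and $\varphi\circ g_0$ are $t^k$ and $t^h$ times nonvanishing functions. The division steps below follow the pattern of the smoothening process of Néron (1964).

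**The power round.** Near a generic base point, $g_0(0,\cdot)$ has constant rank at most $d-1$. Choose coordinates $y$ on the parameter space such that $y_1$ vanishes on its image. After another move of the base point, $y_1\circ g_0$ is $t^m$ times a nonvanishing function, with $m\ge1$.

Changing the sign of $y_1$ if necessary and rescaling $t$, we obtain $y_1\circ g_0=t^m$. Thus $g_0$ is the composition of a power round with a map $(t,Y(t,\theta))$, where $Y$ has $d-1$ entries.

**A triangular form.** Say that $Y$ has *type* $(n_1,\dots,n_{d-1})$, where $0\le n_1\le\cdots\le n_{d-1}$, if $\partial Y/\partial\theta$ is lower triangular, and its $j$th column is divisible by $t^{n_j}$ and has diagonal entry $t^{n_j}$. We bring $Y$ into this form one row at a time.

Suppose that the first $j-1$ rows and columns have the required form and that the remaining columns are divisible by $t^{n_{j-1}}$, where $n_0=0$. Let $n_j$ be the least order of an entry in the remaining columns. It is finite because the Jacobian is nonzero. Permute the remaining rows and columns so that this order occurs at position $(j,j)$. Move the base point so that this entry is $t^{n_j}$ times a nonvanishing function, and center $\theta$ there. Then

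$$Y_j=Y_j(t,\theta_1,\dots,\theta_{j-1},0,\dots,0)+t^{n_j}\theta_j',$$

where $\theta_j'$ is analytic and $\partial\theta_j'/\partial\theta_j\ne0$.

Use $\theta_j'$ in place of $\theta_j$. This multiplies column $j$ by a nonvanishing function and adds analytic multiples of it to the other columns. The earlier rows and the divisibility conditions are preserved, and row $j$ now has the required form. At the end,

$$\lambda=\frac{m+\sum_jn_j+h}k.\tag{16}$$

**Shrinking the chart.** Let $x_1\ge\cdots\ge x_{d-1}$ be the $n_j$ in decreasing order, and put $\rho=d^{1/(r-1)}$. Each index $i$ lies in an interval $[\rho^l,\rho^{l+1})$ with $0\le l\le r-2$. Put $x_i'=x_{\lceil\rho^l\rceil}$. Then $x_i'\ge x_i$, the $x_i'$ are nonincreasing, and they take at most $r-1$ values.

For an integer $a\ge1$, let $I_a$ be the number of indices with $x_i\ge a$. If $x_i'\ge a$, then $\rho^l\le I_a$, so $i<\rho I_a$. Hence at most $\rho I_a$ indices satisfy $x_i'\ge a$. Summing over $a$ gives

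$$\sum_ix_i'\le\rho\sum_ix_i.\tag{17}$$

Let $n_j'$ be the $x_i'$ in increasing order. With $\theta$ centered at the base point, substitute $\theta_j=t^{n_j'-n_j}\tilde\theta_j$. The resulting map $Y$ has type $(n_1',\dots,n_{d-1}')$, and the orders of $H$ and $\varphi$ remain $k$ and $h$. The new chart has value $(m+\sum n_j'+h)/k$. By (16) and (17), this lies between $\lambda$ and $\rho\lambda$.

**Factorization into rounds.** Drop the primes and tildes. If all $n_j$ are zero, then $(t,Y)$ is a local analytic isomorphism. Otherwise, let $j$ be the first index with $n_j>0$. The variables $\theta_1,\dots,\theta_{j-1}$ are analytic functions of $t,Y_1,\dots,Y_{j-1}$. For $i\ge j$, we can therefore write

$$Y_i(t,\theta_1,\dots,\theta_{j-1},0,\dots,0)=Q_i(t,Y_1,\dots,Y_{j-1})$$

with $Q_i$ analytic. Since columns $j,\dots,d-1$ are divisible by $t^{n_j}$,

$$Y_i=Q_i(t,Y_1,\dots,Y_{j-1})+t^{n_j}Y_i'\qquad(i\ge j)\tag{18}$$

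with $Y_i'$ analytic. Put $Y_i'=Y_i$ for $i<j$.

The map $(t,Y')\mapsto(t,Y)$ in (18) is a monomial map of determinant one followed by a triangular change of coordinates, so it is a round. The map $Y'$ has type

$$(0,\dots,0,\ n_{j+1}-n_j,\ \dots,\ n_{d-1}-n_j),$$

which has one fewer distinct positive value. After at most $r-1$ such rounds, what remains is a local analytic isomorphism that preserves $t$. Removing it does not change the value of the chart. **(End of Proof)**

## References

Bertram, A. (1992). Moduli of rank-2 vector bundles, theta divisors, and the geometry of curves in projective space. *Journal of Differential Geometry*, *35*, 429–469.

Collins, T. C., Greenleaf, A., & Pramanik, M. (2013). A multi-dimensional resolution of singularities with applications to analysis. *American Journal of Mathematics*, *135*, 1179–1252.

Hironaka, H. (1964). Resolution of singularities of an algebraic variety over a field of characteristic zero. *Annals of Mathematics*, *79*, 109–326.

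Ishii, S. (2021). A bound of the number of weighted blow-ups to compute the minimal log discrepancy for smooth 3-folds. arXiv:2105.11945.

Kawakita, M. (2017). Divisors computing the minimal log discrepancy on a smooth surface. *Mathematical Proceedings of the Cambridge Philosophical Society*, *163*, 187–192.

Kollár, J., Smith, K. E., & Corti, A. (2004). *Rational and nearly rational varieties*. Cambridge University Press.

Lê, D. T., & Oka, M. (1995). On resolution complexity of plane curves. *Kodai Mathematical Journal*, *18*, 1–36.

Łojasiewicz, S. (1959). Sur le problème de la division. *Studia Mathematica*, *18*, 87–136.

Néron, A. (1964). Modèles minimaux des variétés abéliennes sur les corps locaux et globaux. *Publications Mathématiques de l'IHÉS*, *21*, 5–128.

Phong, D. H., Stein, E. M., & Sturm, J. A. (1999). On the growth and stability of real-analytic functions. *American Journal of Mathematics*, *121*, 519–554.

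Sergeant-Perthuis, G., Tsigaridas, E., & Tsukahara, J. (2026). Exact algebraic computation of learning coefficients for two-dimensional singular models. arXiv:2608.20183.

Varchenko, A. N. (1976). Newton polyhedra and estimation of oscillating integrals. *Functional Analysis and Its Applications*, *10*, 175–196.

Watanabe, S. (2001). Algebraic analysis for nonidentifiable learning machines. *Neural Computation*, *13*, 899–933.

Watanabe, S. (2009). *Algebraic geometry and statistical learning theory*. Cambridge University Press.

Yamazaki, K., Aoyagi, M., & Watanabe, S. (2010). Asymptotic analysis of Bayesian generalization error with Newton diagram. *Neural Networks*, *23*, 35–43.
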